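# NO METHOD WITH COMPACT INFORMATION CONVERGES FOR ALL NON-MONOTONE EQUILIBRIUM PROBLEMS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on a bounded, closed, convex, non-compact subset of a separable reflexive Banach space. A method, possibly randomized, may inspect the data near a compact set of its choice at each step. We prove that no such method converges strongly for all uniquely solvable problems, and that none converges weakly for all problems. This holds already for variational inequalities with smooth, Lipschitz, weak-to-norm continuous operators. On a whole infinite-dimensional space, without coercivity, even weak convergence fails for uniquely solvable problems. The operators can be taken to be gradients. Alternatively, they can be chosen so that knowing all solutions of regularized barrier subproblems does not help. In the positive direction, under a known coercivity condition, a continuation rule for the regularized barrier method makes the set of weak limit points a connected set of solutions.

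*2020 Mathematics Subject Classification.* 90C33, 47J20, 65K15, 65J20, 90C51, 90C60.

*Key words and phrases.* Equilibrium problems, non-monotone bifunctions, barrier method, weak and strong convergence, resisting oracle, continuation.

## 1. Introduction

Throughout the paper, $E$ is a real separable reflexive Banach space and $D\subseteq E$ is nonempty, closed and convex. Given $\phi:D\times D\to\mathbb R$ vanishing on the diagonal, the equilibrium problem (EP) asks for $x^*\in D$ with

$$\phi(x^*,y)\ge 0\quad\forall y\in D.\tag{1.1}$$

The choice $\phi(x,y)=\langle F(x),y-x\rangle$, where $F:E\to E^*$, gives the variational inequality VI$(F)$.

For monotone variational inequalities, regularization yields a strongly convergent sequence as soon as a solution exists; see [7]. Strong convergence is also available when the dual (Minty) problem is solvable; see e.g. [8]. Another line of research replaces such assumptions by coercivity conditions; see [17, 18]. Bianchi, Konnov and Pini [4] carried it over to barrier methods. They proved that the solutions of the barrier problems are bounded and that their weak limit points solve (1.1).

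This conclusion falls short of the monotone theory in three respects: the convergence is weak, it concerns subsequences, and it needs coercivity. One may hope that a better barrier, an adaptive choice of parameters or a different algorithm would remove these restrictions.

We show that each of the three is unavoidable for every method that inspects the data near one compact set per step. Theorem 4.3 treats the first two on every bounded non-compact $D$, and Theorem 4.4 treats the third for $D=E$ of infinite dimension. The method may use randomization, derivatives of all orders, and unlimited memory and computation. The results hold within two classes of smooth problems. One consists of the stationarity problems of weakly continuous functions. On the other, the method may also obtain all solutions of any regularized barrier problem it chooses, provided the regularizer has the Kadec–Klee property.

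We then show what can still be gained under the assumptions of [4], with a coercive regularizer. A suitable rule for choosing among the barrier solutions makes the set of weak limit points connected (Theorem 5.2). Hence the whole sequence converges weakly if the solution set is, for instance, countable. By Theorem 4.3 this set of limit points can be forced to be a homothetic copy of any continuum in $D$ that lies in a finite-dimensional subspace. Finally, two successive limits always reach a solution in norm (Proposition 5.3).

## 2. Basic preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A limit point of a sequence is the limit of a subsequence. If functionals $f_i\in E^*$ with $\|f_i\|\le1$ separate the points of $E$, then

$$|x|_w=\sum_{i\ge1}2^{-i}|f_i(x)|$$

metrizes the weak topology on bounded sets.

We first recall the setting of [4].

**(B)** *$D=V\cap W$, where $V,W$ are closed and convex and $D^0=V\cap\operatorname{int}W\ne\emptyset$. The functions $\phi(\cdot,y)$ are weakly sequentially upper semicontinuous and the functions $\phi(x,\cdot)$ are convex. The functions $B:\operatorname{int}W\to\mathbb R$ and $\mu:E\to\mathbb R$ are nonnegative, convex and lower semicontinuous, $B$ tends to $+\infty$ at $\partial W$, and $\mu$ is coercive on $D$.*

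In [4], $\mu$ is only required to have one nonempty bounded level set. In infinite dimensions this does not bound the other level sets, as $\mu(x)=\sum x_n^2/n^2$ on $\ell^2$ shows, so we assume coercivity. The next condition is (C4) of [4].

**(C)** *There is $r$ such that, for each $x\in D^0$ with $\mu(x)>r$, some $z\in D^0$ makes the numbers $\phi(x,z)$, $B(z)-B(x)$, $\mu(z)-\mu(x)$ nonpositive and not all zero.*

For a proper convex function $R$ with $\operatorname{dom}R\subseteq D$ and for $\tau>0$, the *auxiliary problem* is to find $x\in\operatorname{dom}R$ with

$$\phi(x,y)+\tau(R(y)-R(x))\ge0\quad\forall y\in\operatorname{dom}R.\tag{2.1}$$

The regularized barrier method takes $R=\widetilde B$, where $\widetilde B=B+\mu$ on $D^0$ and $\widetilde B=+\infty$ elsewhere.

**Proposition 2.1** ([4, Theorem 4.2]). *Let **(B)** and **(C)** hold and let $R=\widetilde B$. Then (2.1) is solvable, and its solutions satisfy $\mu(x)\le r$. If $x^k$ solves (2.1) for $\tau_k\to0$, then every weak limit point of $\{x^k\}$ solves (1.1).*

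Our negative results concern much smaller classes. Call $F:E\to E^*$ *smooth* if it is weak-to-norm continuous, infinitely Fréchet differentiable, and bounded on $E$ together with each of its derivatives. The corresponding $\phi$ satisfies the requirements in **(B)**. We use two classes of problems:

- $\mathcal F_C$ consists of the smooth operators with values in a given compact set $C\subset E^*$;
- $\mathcal P$ consists of the smooth operators $F=g'$ with $g$ weakly continuous.

In $\mathcal P$ the potential $g$ is part of the data. Thus two problems of $\mathcal P$ coincide on a set when their potentials do.

**Definition 2.2.** A *method with compact information* on a class $\mathcal F$ assigns to each $F\in\mathcal F$ nonempty norm compact sets $Q_k(F)\subset E$ and points $x^k(F)\in E$, $k\ge1$. The set $Q_1$ does not depend on $F$, and:

**(I)** *if $\widehat F\in\mathcal F$ coincides with $F$ on a neighborhood of $Q_1(F)\cup\dots\cup Q_k(F)$, then $x^k(\widehat F)=x^k(F)$ and $Q_{k+1}(\widehat F)=Q_{k+1}(F)$.*

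A *randomized method* is a family of such methods indexed by a probability space, such that each $x^k(F)$ and $Q_k(F)$ is Borel measurable. Compact sets carry the Hausdorff metric.

The definition covers values and derivatives at finitely many points, exact searches on segments, and exact Galerkin subproblems on bounded finite-dimensional sets. On $\mathcal F_C$ it also covers infinite-dimensional auxiliary problems, as we now show.

Call a proper, convex, lower semicontinuous $R$ *regular* if $R(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ and $R$ has the Kadec–Klee property

$$x_n\rightharpoonup x,\quad R(x_n)\to R(x)<\infty\quad\Longrightarrow\quad x_n\to x.$$

For bounded $D$, the function $\widetilde B$ is regular whenever $\mu$ has this property, because both summands are weakly lower semicontinuous. Examples are a uniformly convex $\mu$ and the square of a locally uniformly convex norm.

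**Lemma 2.3.** *Let $R$ be regular and let $J\subset(0,\infty)$ be compact. There is a compact set $Q$ that contains all solutions of (2.1) for all $\tau\in J$ and all $F\in\mathcal F_C$. These solution sets are determined by the restriction of $F$ to $Q$.*

*Proof.* A point $x$ solves (2.1) exactly when it minimizes $\langle F(x)/\tau,\cdot\rangle+R$. Let $Q$ be the set of minimizers of $\langle h,\cdot\rangle+R$, where $h$ ranges over the compact set $\{f/\tau:f\in C,\ \tau\in J\}$. This set is bounded by the growth of $R$.

Let $x_n\in Q$ correspond to $h_n$. We may assume that $h_n\to h$ and $x_n\rightharpoonup x$. The inequalities $R(x_n)\le R(y)+\langle h_n,y-x_n\rangle$ show that $x\in Q$. With $y=x$ they give $R(x_n)\to R(x)$, whence $x_n\to x$. □

## 3. The test problems

In this section $D$ is bounded and not compact. It contains a weakly convergent sequence without strong limit points. After a translation we assume that the weak limit is $0$.

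**Lemma 3.1.** *There are $e_n\in D$ and $w_n,f_i\in E^*$ such that:*

(a) *$\inf_n\|e_n\|>0$, and $\{e_n\}$ has no strong limit point;*

(b) *$w_n(e_l)=\delta_{nl}$, and $w_n\to0$ uniformly on compact sets;*

(c) *$\|f_i\|\le1$, the $f_i$ separate points, and $f_i(e_n)=0$ for $n>i$.*

*Proof.* A weakly null sequence bounded away from zero has a subsequence $\{e_n\}$ that is a Schauder basis of its closed span $T$; see [3]. The coefficient functionals are uniformly bounded, so they extend to a bounded sequence $w_n\in E^*$. Along a further subsequence, $w_n\rightharpoonup w$. Since $w$ annihilates every $e_l$, replacing $w_n$ by $w_n-w$ gives (b).

Put $f_{2n}=w_n/\|w_n\|$, and let the $f_{2n-1}$ be dense in the unit ball of $T^\perp$, where $T$ is the closed span of the final subsequence. Then (c) holds. □

Let $T_N$ be the closed span of $\{e_n:n\ge N\}$. Call a map $G$ on $E$ *tail-free* on a set $L$ if there are an open set $U\supseteq L$ and an integer $N$ such that

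$$G(\xi-v)=G(\xi)\quad\forall\xi\in U,\ \forall v\in T_N.$$

A map that is tail-free at each point of a compact set is tail-free on that set.

**Lemma 3.2.** *There is a weakly continuous $\Psi:E\to[0,1]$ whose derivative $\Phi=\Psi'$ is smooth, has relatively compact range, and satisfies $\Phi(0)=0$. For every $u\ne0$ we have $\langle\Phi(u),u\rangle>0$, and $\Psi,\Phi$ are tail-free at $u$.*

*Proof.* Let $b(t)=t^2/(1+t^2)$. Take $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=0$, $\chi'>0$ on $[0,1)$ and $\chi=1$ on $[1,\infty)$. Set

$$s_j(u)=b(f_j(u))+j\sum_{i<j}b(f_i(u)),\qquad \Psi(u)=\sum_{j\ge1}c_j\chi(s_j(u)).$$

Choose $c_j>0$ with $\sum c_j\le1$, so small that the series and all its derivatives converge uniformly. Then $\Phi$ is a uniform limit of bounded weakly continuous maps with finite-dimensional range. Hence it is weak-to-norm continuous and has relatively compact range. Also $\Phi(0)=0$, since $0$ minimizes $\Psi$.

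Let $u\ne0$ and let $i$ be the first index with $f_i(u)\ne0$. Every term of $\langle\Phi(u),u\rangle$ is nonnegative. The $i$-th term is positive because $0<s_i(u)<1$.

Choose $N>i$ with $b(f_i(u))>1/N$. On the open set $\{b\circ f_i>1/N\}$ we have $s_j>1$ for all $j\ge N$. There $\Psi$ depends only on $f_1,\dots,f_{N-1}$, which vanish on $T_N$. □

From now on, $C$ is the closure of $\{t\Phi(u):0\le t\le1,\ u\in E\}$, and $\eta_j=2^{-j-4}$.

A *chain* consists of a finite-dimensional subspace $Y$, a set $Z\subseteq Y$ and a sequence $\{z_j\}_{j\ge0}$ of one of two types.

- **Type 1.** $Y=Z=\{0\}$ and $z_j=t_je_{2j+2}$, with arbitrary real $t_j$.
- **Type 2.** $Z$ is compact and connected, $z_j\in Z$, $\|z_j-z_{j-1}\|\to0$, and every point of $Z$ is a limit point of $\{z_j\}$.

Every nonempty compact connected $Z\subset Y$ carries a chain of type 2: for $l=1,2,\dots$, run through a finite $1/l$-net of $Z$ with steps shorter than $1/l$. We write $\Lambda=\bigcup_{j\ge1}[z_{j-1},z_j]$.

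The restrictions of the $f_i$ span $Y^*$. Hence there is a projection $\Pi$ onto $Y$ built from finitely many $f_i$, and it vanishes on some $T_{N_0}$.

The letter $\nu$ denotes a finite or infinite sequence $(n_1,n_2,\dots)$ of odd positive integers. Put $Z_\nu=\{z_m\}$ if $\nu$ has length $m\ge0$, and $Z_\nu=Z$ if $\nu$ is infinite.

**Proposition 3.3.** *Fix a chain. Let $\mathcal F=\mathcal F_C$, or let $\mathcal F=\mathcal P$ and $Z$ be convex. There are $G_\nu\in\mathcal F$ with the following properties.*

**(T1)** *$G_\nu=0$ on $Z_\nu$.*

**(T2)** *If $\xi\notin Z_\nu$, then $\langle G_\nu(\xi),\xi-z\rangle>0$ for some $z\in\Lambda$.*

**(T3)** *If $\nu$ has length $m$, then $G_\nu$ is tail-free at every $\xi\ne z_m$.*

**(T4)** *If $\nu$ begins with $(\nu',n)$, where $\nu'$ has length $m$, then $G_\nu$ coincides with $G_{\nu'}$ on the set $\{\xi:|w_n(\xi-\Pi\xi)|>\eta_{m+1}\}$.*

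*For $\mathcal F=\mathcal P$, properties **(T3)** and **(T4)** hold for the potentials too.*

*Proof.* The proof has four steps.

*Step 1: nested neighborhoods.* For a chain of type 1, put $\zeta_j=0$. For type 2, the compact sets $Z^j=Z\cup\bigcup_{l\ge j}[z_{l-1},z_l]$ decrease to $Z$. Let $\zeta_j\ge0$ be a coercive $C^\infty$ function on $Y$ with zero set $Z^j$.

If $Z$ is convex, then $Z^j=Z$ and we take $\zeta_j$ convex. To obtain such a function, write $Z$ as a countable intersection of half-spaces, and sum with small weights smooth convex functions vanishing exactly on them.

Put $q_0=0$ and, for $j$ not exceeding the length of $\nu$,

$$q_j(\xi)=6^j\sum_{i=1}^j\Big(\zeta_i(\Pi\xi)+f_i(\xi-\Pi\xi)^2+\eta_i^{-2}\,w_{n_i}(\xi-\Pi\xi)^2\Big).$$

For both types of chain,

$$q_{j+1}\ge6q_j,\qquad q_j=0\ \text{ on }Z\cup[z_{j-1},z_j].\tag{3.1}$$

For type 1, the second assertion uses Lemma 3.1(c) and the fact that the $n_i$ are odd. If $\nu$ is infinite, then $q_j(\xi)\to\infty$ for every $\xi\notin Z$.

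When $\nu$ has length $m$, the *depth* of $\xi$ is the largest $j\le m$ with $q_j(\xi)<6$. At depth $j$ we have $q_i(\xi)<1$ for $i<j$, and $q_i(\xi)\ge6$ for $j<i\le m$. By (3.1),

$$z_j\text{ has depth }j\text{ if and only if }j=m.\tag{3.2}$$

Fix a nondecreasing $\sigma\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$. Write $\sigma_j=\sigma\circ q_j$. Positive numbers $1\ge\delta_0\ge\delta_1\ge\cdots$ will be chosen in Step 4.

*Step 2: finite $\nu$, class $\mathcal F_C$.* Set

$$H=z_0+\sum_{j=1}^m(1-\sigma_j)(z_j-z_{j-1}),\qquad \rho=\delta_0+\sum_{j=1}^m(1-\sigma_j)(\delta_j-\delta_{j-1}),$$

$$G_\nu(\xi)=\rho(\xi)\,\Phi(\xi-H(\xi)).$$

At depth $0$ we have $H=z_0$ and $\rho=\delta_0$. At depth $j\ge1$,

$$H=\sigma_jz_{j-1}+(1-\sigma_j)z_j,\qquad\rho=\sigma_j\delta_{j-1}+(1-\sigma_j)\delta_j.$$

Suppose that $\xi=H(\xi)$ has depth $j$. If $j\ge1$, then $\xi\in[z_{j-1},z_j]$, so $\sigma_j(\xi)=0$ by (3.1). Thus $\xi=z_j$ in all cases, and $j=m$ by (3.2). Conversely, $H(z_m)=z_m$.

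So $z_m$ is the only fixed point of $H$. Lemma 3.2 now gives **(T1)**, and **(T2)** with $z=H(\xi)$. It also gives **(T3)**, since $q_1,\dots,q_m$ are invariant under $T_N$ for large $N$.

If $m\ge1$, the increment of the operator caused by the last entry of $\nu$ is

$$\big(\sigma_m\delta_{m-1}+(1-\sigma_m)\delta_m\big)\Phi\big(\xi-\sigma_mz_{m-1}-(1-\sigma_m)z_m\big)-\delta_{m-1}\Phi(\xi-z_{m-1}).\tag{3.3}$$

*Step 3: finite $\nu$, class $\mathcal P$.* Take $\beta\in C^\infty(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Take $\alpha\in C^\infty(\mathbb R)$ constant on $(-\infty,1]$ and zero on $[6,\infty)$, with $\alpha'>0$ on $(1,6)$ and $\alpha'>|\beta'|$ on $[2,3]$. Put $G_\nu=g_\nu'$, where

$$g_\nu=\sum_{j=0}^m\delta_j\big(\alpha(q_j)+\beta(q_j)\,\sigma_{j+1}\,\Psi(\cdot-z_j)\big)$$

and $\sigma_{m+1}$ is replaced by $1$. For $j<m$, the factor $\sigma_{j+1}$ vanishes near $z_j$. Hence Lemma 3.2 gives **(T3)** for $g_\nu$ and $G_\nu$.

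At a point $\xi$ of depth $j$, the function $g_\nu$ has the same derivative as

$$\delta_{j-1}\sigma(q_j)\Psi(\cdot-z_{j-1})+\delta_j\alpha(q_j)+\delta_j\beta(q_j)\Psi(\cdot-z_j),\tag{3.4}$$

where the first term is absent if $j=0$. In particular $G_\nu(z_m)=\delta_m\Phi(0)=0$, which is **(T1)**. For $j\ge1$, convexity of $q_j$ and (3.1) give

$$\langle q_j'(\xi),\xi-z\rangle\ge q_j(\xi)\quad\text{for }z\in\{z_{j-1},z_j\}.$$

Suppose first that $3<q_j(\xi)<6$, and differentiate (3.4) in the direction $\xi-z_{j-1}$. The first term contributes a nonnegative amount, the second a positive amount, and the third nothing.

Suppose next that $q_j(\xi)\le3$. The derivative of (3.4) in the direction $u=\xi-z_j$ is

$$\delta_j\big(\alpha'(q_j)+\beta'(q_j)\Psi(u)\big)\langle q_j'(\xi),u\rangle+\delta_j\beta(q_j)\langle\Phi(u),u\rangle .$$

Both summands are nonnegative. The first is positive if $q_j(\xi)\ge2$. The second is positive if $q_j(\xi)<2$ and $\xi\ne z_j$. In view of (3.2), this proves **(T2)**.

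The increment of the potential caused by the last entry of $\nu$ is

$$\delta_{m-1}(\sigma_m-1)\Psi(\cdot-z_{m-1})+\delta_m\big(\alpha(q_m)+\beta(q_m)\Psi(\cdot-z_m)\big).\tag{3.5}$$

*Step 4: infinite $\nu$.* Each of $1-\sigma_m$, $\alpha(q_m)$ and $\beta(q_m)$ is a fixed compactly supported $C^\infty$ function on $Y\times\mathbb R^{2m}$, composed with a linear map whose norm is bounded independently of $\nu$. Hence the derivatives of orders $0,\dots,m$ of (3.3) and (3.5) are bounded by $M_m\delta_{m-1}$, where $M_m$ depends neither on $\nu$ nor on the $\delta_j$.

Choose $\delta_j\downarrow0$ with $M_m\delta_{m-1}\le2^{-m}$. For infinite $\nu$, the operators and potentials attached to its initial segments then converge uniformly, with all their derivatives. The limit defines $G_\nu\in\mathcal F$.

The increments (3.3) and (3.5) vanish where $q_m\ge6$. On the open set in **(T4)** we have $q_j>6$ for all $j>m$. So **(T4)** holds for finite and infinite $\nu$.

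On $Z$, the operator attached to the initial segment of length $m$ equals $\delta_m\Phi(\xi-z_m)$. This tends to $0$, which gives **(T1)**. If $\xi\notin Z$, then $q_m(\xi)>6$ for some $m$. Hence $\xi\ne z_m$, all later increments vanish near $\xi$, and **(T2)** follows from the finite case. □

Write $F_{\nu,a}=G_\nu(\cdot-a)$, and shift the potentials in the same way. By **(T1)** and **(T2)**,

$$\text{the solution set of VI}(F_{\nu,a})\text{ is }Z_\nu+a\tag{3.6}$$

on every feasible set that contains $(\Lambda\cup Z)+a$.

## 4. The impossibility theorems

We keep the notation of Section 3. Fix a chain, a class $\mathcal F$ as in Proposition 3.3, and a randomized method on $\mathcal F$.

We first show that a small translation keeps the solution outside all inspected sets. We then wait until the method approaches the solution, and move the solution along the chain without changing anything the method has seen.

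**Lemma 4.1.** *Let $\nu$ have length $m$, and let $b\in E$, $N\ge1$ and $\eta>0$. There are $a\in b+(T_N\cap\eta D)$ and compact sets $L_1\subseteq L_2\subseteq\cdots$, none containing $z_m+a$, such that*

$$\mathbb P\big(Q_k(F_{\nu,a})\subseteq L_k\ \ \forall k\big)\ge1-\eta.$$

*Proof.* The nonempty compact subsets of $E$ form a Polish space, so the law of a random compact set is tight. The union of a compact family of compact sets is compact. Thus a random compact set lies in a fixed compact set with probability as close to one as we wish.

Start with $a_0=b$, $L_0=\emptyset$ and $l_0=N$. At stage $k\ge1$, choose a compact $L_k\supseteq L_{k-1}$ such that the event

$$A_k=\{Q_k(F_{\nu,a_{k-1}})\subseteq L_k\}$$

has probability at least $1-\eta2^{-k}$. Choose $t_k>0$ with

$$t_k\le\eta2^{-k},\qquad t_k\le2^{-k}\operatorname{dist}(z_m+a_i,L_i)\quad(1\le i<k).$$

By Lemma 3.1(a), there is $n\ge l_{k-1}$ such that $a_k=a_{k-1}+t_ke_n$ satisfies $z_m+a_k\notin L_k$. By **(T3)**, $F_{\nu,a_k}$ is tail-free on $L_k$ with some index $l_k\ge l_{k-1}$.

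The limit $a=\lim a_k$ lies in $b+(T_N\cap\eta D)$. The second bound on $t_k$ gives $z_m+a\notin L_k$ for all $k$. Since $a-a_k\in T_{l_k}$, the problems $F_{\nu,a}$ and $F_{\nu,a_k}$ coincide near $L_k$. On $\bigcap_kA_k$, induction and **(I)** give $Q_k(F_{\nu,a})=Q_k(F_{\nu,a_{k-1}})\subseteq L_k$ for every $k$. □

**Lemma 4.2.** *Let $p_m\le\|\cdot\|$ be seminorms and let $0<c\le1$. Suppose that, for every $m$, every $\nu$ of length $m$ and every $a\in\frac12D$,*

$$\mathbb P\Big(\lim_{k\to\infty}p_m\big(x^k(F_{\nu,a})-z_m-a\big)=0\Big)\ge c.$$

*Then there are an infinite $\nu$, a point $a\in\frac12D$, integers $k_m\to\infty$ and numbers $\varepsilon_m\to0$ such that*

$$\mathbb P\Big(p_m\big(x^{k_m}(F_{\nu,a})-z_m-a\big)\le\varepsilon_m\Big)\ge c-2^{-m}\quad\forall m.\tag{4.1}$$

*Proof.* *Step 1: the construction.* Start with the empty sequence $\nu_0$, the point $b_0=0$, and the index $N_0$ for which $\Pi$ vanishes on $T_{N_0}$. Given $\nu_m$, $b_m$ and $N_m$, apply Lemma 4.1 with $\eta=\eta_m$. This gives

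$$a_m\in b_m+(T_{N_m}\cap\eta_mD).$$

Put $F_m=F_{\nu_m,a_m}$. The recursion keeps $a_m$ in $\frac12D$, because $3\sum_{j\ge0}\eta_j<\frac12$.

By the hypothesis and Lemma 4.1, there are $k_m>m$ and a compact set $L\not\ni z_m+a_m$ such that, with probability at least $c-2\eta_m$,

$$\bigcup_{k\le k_m}Q_k(F_m)\subseteq L,\qquad p_m\big(x^{k_m}(F_m)-z_m-a_m\big)\le\eta_m.\tag{4.2}$$

By **(T3)**, there are an open $U_m\supseteq L$ and $N'\ge N_m$ with

$$F_m(x-v)=F_m(x)\quad\forall x\in U_m,\ \forall v\in T_{N'}.\tag{4.3}$$

By Lemma 3.1(b), we can choose an odd $n\ge N'$ and shrink $U_m$ around $L$ so that

$$|w_n((I-\Pi)(x-a_m))|<\eta_{m+1}\quad\forall x\in U_m.\tag{4.4}$$

Set $\nu_{m+1}=(\nu_m,n)$, $b_{m+1}=a_m+2\eta_{m+1}e_n$ and $N_{m+1}=n+1$.

*Step 2: the limit problem.* Let $\nu$ be the resulting infinite sequence and let $a=\lim a_m\in\frac12D$. Fix $m$, with $n$ and $N'$ as above. Then

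$$a-a_m\in2\eta_{m+1}e_n+T_{n+1}\subseteq T_{N'}.$$

Hence (4.4) gives $w_n((I-\Pi)(x-a))<-\eta_{m+1}$ on $U_m$. By **(T4)** and (4.3),

$$F_{\nu,a}(x)=G_{\nu_m}(x-a)=F_m(x)\quad\forall x\in U_m.$$

In the class $\mathcal P$ the same identities hold for the potentials. Therefore **(I)** gives $x^{k_m}(F_{\nu,a})=x^{k_m}(F_m)$ on the event (4.2). This proves (4.1) with $\varepsilon_m=\eta_m+\|a-a_m\|$. □

We can now prove the main result.

**Theorem 4.3.** *Let $D$ be bounded, closed, convex and not compact. There is a compact set $C\subset E^*$ such that the following holds for $\mathcal F=\mathcal F_C$ and for $\mathcal F=\mathcal P$, and for every randomized method with compact information on $\mathcal F$.*

(i) *There is $F\in\mathcal F$ such that VI$(F)$ has a unique solution $x^*$ and $\mathbb P(x^k\to x^*)\le\frac12$.*

(ii) *Suppose that $x^k\rightharpoonup x^*$ almost surely whenever $F\in\mathcal F$ and VI$(F)$ has a unique solution $x^*$. Let $K\subseteq D$ be a nonempty compact connected subset of a finite-dimensional subspace, and let $K$ be convex if $\mathcal F=\mathcal P$. Then there is $F\in\mathcal F$ whose solution set is a translate of $\frac12K$ and for which, almost surely, $\{x^k\}$ is unbounded or has every solution as a weak limit point.*

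(iii) *There is $F\in\mathcal F$ whose solution set is a point or a segment and for which, with positive probability, $\{x^k\}$ does not converge weakly to a solution.*

*Proof.* Translate $D$ and define $C$ as in Section 3. Both chains below satisfy $\Lambda\cup Z\subseteq\frac12D$, so (3.6) applies for all $a\in\frac12D$.

(i) Take the chain of type 1 with $z_j=\frac12e_{2j+2}$. Every problem $F_{\nu,a}$ then has a unique solution. If one of them with finite $\nu$ satisfies (i), we are done.

Otherwise Lemma 4.2 applies with $p_m=\|\cdot\|$ and $c=\frac12$. The resulting problem has the unique solution $a$. With probability at least $\frac12$, infinitely many of the events in (4.1) occur. Since $\inf\|z_m\|>0$, the sequence $\{x^k\}$ then does not converge strongly to $a$.

(ii) Take a chain of type 2 on $Z=\frac12K$. Lemma 4.2 applies with $p_m=|\cdot|_w$ and $c=1$. The resulting problem has the solution set $Z+a$. By the Borel–Cantelli lemma, $|x^{k_m}-z_m-a|_w\to0$ almost surely. Every point of $Z+a$ is a limit point of $\{z_m+a\}$. It is therefore a weak limit point of $\{x^k\}$ whenever this sequence is bounded.

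(iii) If the hypothesis of (ii) fails, there is nothing to prove. Otherwise apply (ii) to a nondegenerate segment. □

For a deterministic method, (i) and (iii) say simply that convergence fails. In the class $\mathcal P$, the point $x^*$ in (i) is the only stationary point of $g$ on $D$, and hence its global minimizer there. Non-compactness is necessary: if $D$ is compact, a method can take $Q_1=D$ and return an exact solution.

Under **(B)** and **(C)**, Proposition 2.1 gives weak convergence whenever the solution is unique. Without coercivity this is out of reach as well.

**Theorem 4.4.** *Let $D=E$ be infinite-dimensional. There is a compact $C\subset E^*$ with the following property. For $\mathcal F=\mathcal F_C$ and for $\mathcal F=\mathcal P$, and for every randomized method with compact information on $\mathcal F$, some $F\in\mathcal F$ has a unique zero $x^*$ and satisfies $\mathbb P(x^k\rightharpoonup x^*)\le\frac12$.*

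*Proof.* Carry out the preceding constructions with a ball in place of $D$, and take the chain of type 1 with $z_j=je_{2j+2}$. By (3.6), each $F_{\nu,a}$ has a unique zero in $E$.

If none with finite $\nu$ has the required property, apply Lemma 4.2 with $c=\frac12$ and $p_m=|w_{2m+2}(\cdot)|/\sup_n\|w_n\|$. On the $m$-th event in (4.1) we have $w_{2m+2}(x^{k_m})=m+o(1)$. Thus $\{x^k\}$ is unbounded with probability at least $\frac12$. □

**Corollary 4.5.** *For $\mathcal F=\mathcal F_C$, Theorems 4.3 and 4.4 also apply to deterministic methods that may, at each step, choose a regular $R$ and a compact $J\subset(0,\infty)$ and obtain all solutions of (2.1) for all $\tau\in J$.*

*Proof.* By Lemma 2.3, such a request can be answered by inspecting $F$ on a compact set that depends only on $R$, $J$ and $C$. □

If $D$, $B$ and $\mu$ are as in **(B)** and $\mu$ is bounded on $D$, the problems in Theorem 4.3 satisfy **(B)** and **(C)**. So no adaptive choice of regular barriers, parameters and auxiliary solutions, followed by any averaging, turns Proposition 2.1 into a convergence theorem.

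## 5. The barrier method with continuation

In this section **(B)** and **(C)** hold and $R=\widetilde B$. We give $E$ its weak topology and put

$$\Sigma=\{(\tau,x):0<\tau\le1,\ x\text{ solves (2.1)}\},\qquad\Sigma_c=\Sigma\cap\{\tau\ge c\}.$$

The following lemma is a version of Browder's continuation theorem [6].

**Lemma 5.1.** *For $0<c<1$, the set $\Sigma_c$ is compact. It is not the union of disjoint closed sets $A_1\supseteq\Sigma\cap\{\tau=1\}$ and $A_0\supseteq\Sigma\cap\{\tau=c\}$.*

*Proof.* Choose $s>r$ so that the weakly compact metrizable set $X=\{x\in D:\mu(x)\le s\}$ meets $D^0$. For $y\in D^0$, the function $\phi(x,y)/\tau+R(y)-R(x)$ is upper semicontinuous on $[c,1]\times X$, with value $-\infty$ when $x\notin D^0$. Hence $\Sigma_c$ is compact.

Suppose that $A_0$ and $A_1$ exist. Take a continuous $h$ on $[c,1]\times X$ equal to $1$ on $A_1$ and to $-1$ on $A_0$. For $(t,y)\in[c,1]\times(X\cap D^0)$, let $\Gamma(t,y)$ be the compact set of those $(\tau,x)\in[c,1]\times X$ for which

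$$\phi(x,y)/\tau+R(y)-R(x)+h(\tau,x)(t-\tau)\ge0.$$

The left side is convex in $(t,y)$ and vanishes on the diagonal. So the convex hull of finitely many points $(t_i,y_i)$ is covered by the sets $\Gamma(t_i,y_i)$. By Ky Fan's lemma [10], compact sets with this covering property have a common point $(\tau,x)$.

Taking $t=\tau$, we see that $x\in D^0$ and that (2.1) holds for $y\in X\cap D^0$. Condition **(C)** then forces $\mu(x)\le r<s$, and convexity extends (2.1) to all $y\in D^0$. Thus $(\tau,x)\in\Sigma_c$.

Taking $y=x$ gives $h(\tau,x)(t-\tau)\ge0$ for all $t\in[c,1]$. If $(\tau,x)\in A_1$, this forces $\tau=c$. If $(\tau,x)\in A_0$, it forces $\tau=1$. Both cases contradict the disjointness of $A_0$ and $A_1$. □

Fix functionals $f_i$ with $\|f_i\|\le1$ that separate points. A *cube of level $j$* is a set

$$\{x:\ l_i\le2^jf_i(x)\le l_i+1,\ \ i=1,\dots,j\},\qquad l_i\in\mathbb Z.$$

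A *piece of level $j$* is a nonempty set $\Sigma\cap([2^{-j},2^{1-j}]\times U)$, where $U$ is a cube of level $j$. Two pieces are *adjacent* if they intersect. Each level has finitely many pieces, so this graph is locally finite.

**Continuation rule.** Start at a piece of level $1$. Move to an adjacent unvisited piece if there is one. Otherwise return to the piece from which the current one was first entered. If a component is exhausted, restart at an unvisited piece of level $1$. Let $(\tau_k,x^k)$ be a point of the piece occupied at step $k$.

Each step uses the full solution sets of (2.1) for $\tau$ in a compact interval. For regular $\widetilde B$, the rule is thus of the kind covered by Corollary 4.5. The parameters $\tau_k$ need not decrease monotonically.

**Theorem 5.2.** *Let **(B)** and **(C)** hold. Then:*

(i) *the rule generates an infinite sequence, with $\tau_k\to0$ and $x^{k+1}-x^k\rightharpoonup0$;*

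(ii) *the weak limit points of $\{x^k\}$ form a nonempty, weakly compact and weakly connected set of solutions of (1.1);*

(iii) *if the solution set is totally disconnected in the weak topology, for instance countable, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Suppose that every component containing a piece of level $1$ is finite. The union $A_1$ of the pieces in these components is compact and lies in $\{\tau>c\}$ for some $c\in(0,1)$. The set $A_0=\Sigma_c\setminus A_1$ is the trace on $\Sigma_c$ of finitely many other pieces, so it is closed. This contradicts Lemma 5.1.

Hence, after finitely many restarts, the walk stays in an infinite component. It uses each edge at most twice, so it visits each piece finitely often. The levels therefore tend to infinity, and (i) follows.

In a compact metric space, a sequence whose consecutive distances tend to zero has a connected set of limit points. Together with Proposition 2.1, this gives (ii), and (iii) follows. □

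Strong convergence can be recovered by taking a second limit.

**Proposition 5.3.** *Let $\{x^k\}$ be any sequence as in Proposition 2.1. There is a rule that forms points $u_{j,k}\in D$, $j\le k$, from $x^1,\dots,x^k$ alone, such that $\lim_{j\to\infty}\lim_{k\to\infty}u_{j,k}$ exists in norm and solves (1.1).*

*Proof.* Enumerate as $O_1,O_2,\dots$ the closed balls with positive rational radii and centers in a countable dense set. For a nonempty weakly compact $S$, put $S^0=S$. If $S^{i-1}\cap O_i\ne\emptyset$, *accept* $O_i$ and put $S^i=S^{i-1}\cap O_i$. Otherwise put $S^i=S^{i-1}$.

Let $S_{j,k}$ consist of those $x\in D$ that satisfy $\|x\|\le\lceil\max_{l\le k}\|x^l\|\rceil$ and share a cube of level $j$ with one of $x^j,\dots,x^k$. Let $u_{j,k}$ be a point of $(S_{j,k})^j$ depending only on that set. For fixed $j$ and large $k$, the set $S_{j,k}$ and the point $u_{j,k}$ are constant, say $S_j$ and $u_j$.

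The sets $S_j$ decrease. Their intersection $S$ is nonempty and consists of weak limit points of $\{x^k\}$, hence of solutions. By weak compactness and induction on $i$, the first $i$ decisions for $S_j$ agree with those for $S$ when $j$ is large.

Take $x^*\in\bigcap_iS^i$. Every ball $O_i$ containing $x^*$ is accepted for $S$, so it contains $u_j$ for large $j$. Thus $u_j\to x^*$. □

For bounded non-compact $D$ and regular $\widetilde B$, Corollary 4.5 shows that these two limits cannot be merged. No concordance rule $j=j(k)$, even one depending on the iterates, makes $u_{j(k),k}$ converge to a solution for all smooth problems.

## 6. Comparison with other results

The classical counterexamples concern individual methods. The proximal point method may converge weakly but not strongly [13], and central paths of smooth convex programs may behave badly or diverge [5, 11]. In those convex settings a change of method restores strong convergence; see [1, 7]. Theorem 4.3 shows that, without monotonicity, no change of method within Definition 2.2 does so.

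Impossibility theorems for games restrict the form of the dynamics, for instance to uncoupled or to continuous deterministic ones; see e.g. [14, 23]. We restrict only the information. Oracle lower bounds such as [15, 20] concern the number of steps needed for a given accuracy, and are compatible with convergence on every single problem. The same is true of the non-computability of fixed points of nonexpansive maps in Hilbert space [21], for which Halpern's iteration converges strongly.

Several of our tools come from elsewhere. Hiding a perturbation in an unexplored direction is the resisting oracle idea of [20]. Alternating between instances to defeat a limiting procedure goes back to Gold [12], and it underlies the counting of successive limits in [2]. Lemma 3.2 uses local dependence on finitely many coordinates, a notion from renorming theory [22]. Theorem 5.2 is an infinite-dimensional barrier analogue of homotopy methods such as [9]. The selection in Proposition 5.3 follows the proof of the low basis theorem [16], and the connection between weak limit points in $\ell^2$ and two limits appears in [19]. The new ingredient is Proposition 3.3. It moves a unique solution along a prescribed chain, unseen from a given compact set, without creating other solutions and without losing smoothness or weak continuity in the limit.

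Finally, we note the limits of our results. They do not exclude methods that use global information on non-compact sets. For example, in a Hilbert space the global minimizers of $g+\tau\|\cdot\|^2$ on a bounded $D$ converge strongly when $g$ has a unique minimizer there. This is why Corollary 4.5 is stated for $\mathcal F_C$ and not for $\mathcal P$. Our classes also carry no prescribed modulus of weak continuity, and we do not claim that the probability $\frac12$ in Theorems 4.3 and 4.4 is optimal.
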